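\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\DRegret}{\text{D-}\mathrm{Regret}}
\newcommand{\PN}{P^{\ast}_{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bandit Online Submodular Minimisation Without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit online submodular minimisation, a decision maker repeatedly picks a
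subset and learns nothing about a time-varying cost except its value on that
subset. Farzin, Braun and Shames recently proved that a two-point zeroth-order
method has dynamic regret $O((1+\sqrt{\PN})N^{3/4})$, and
$O((1+\sqrt{\PN})N^{2/3})$ if the cost drifts little between the two
evaluations. Here $\PN$ is the distance travelled by the minimiser. Their
analysis, as is usual for spherical oracles, passes through a smoothed copy of
the cost, whose gradient is computed by the divergence theorem. We give a
shorter proof that uses no smoothed function and no derivative. Each random
direction is paired with its mirror image, and convexity along the line through
the two resulting points gives the required descent inequality. One telescoping
sum then yields the static and dynamic bounds together, for the same algorithm,
hypotheses and parameters, with equal or smaller constants.
\end{abstract}

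\section{Introduction}\label{sec:intro}

A set function is submodular when the marginal cost of an element can only fall
as the set it joins grows. Such a function has a convex extension to $\R^n$
\citep{edmonds,lovasz}, whose values are averages of the function over level
sets. These two facts let continuous descent methods act on a discrete problem;
see \citet{bach} for an account.

In the online version of submodular function minimisation (SFM), a set $S_k$ is
chosen in each round $k=0,\dots,N$ before the cost function $f_k$ is known.
With \emph{bandit feedback}, costs are seen only at the sets that are played.
The total cost is compared with that of the best fixed set (\emph{static}
regret) or with that of the successive minimisers (\emph{dynamic} regret).

\citet{hazankale} obtained $O(N^{2/3})$ static regret with bandit feedback.
Moving comparators for online SFM were studied by \citet{matsuoka} and
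\citet{lesage}. General bandit convex methods also apply to SFM
\citep[Sec.~13.2]{lattimore}, and \citet{zhao} bound the dynamic regret of
bandit gradient descent for convex costs. Our subject is the zeroth-order (ZO)
method of \citet{fbs}, which perturbs the iterate in a uniformly random
direction and rounds both points at one random threshold. We ask how simply its
regret bounds can be proved, and do not seek better rates.

The existing proof follows the route of \citet{flaxman}, as do the analysis of
\citet{zhao} and the textbook treatment of \citet[Ch.~6]{hazan}. One averages
the cost over a ball, shows that the average is convex and differentiable, and
identifies its gradient with the mean of the oracle by the divergence theorem.
One then analyses descent on the average and transfers the result back. All of
this serves to establish a single inequality, in which the average does not
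appear. We prove that inequality directly, from three points on a line.

\paragraph{Contributions.}
\begin{itemize}
\item We derive the descent inequality for the oracle, with the same error
term, from a reflection of the sphere and the monotonicity of the slopes of a
convex function of one variable (Lemma~\ref{lem:oracle}). The inequality is
implicit in the work above, but we have not seen this proof of it.
\item We prove one bound against arbitrary comparator sets
(Theorem~\ref{thm:main}). It contains every assertion of the static and dynamic
regret theorems of \citet{fbs} (Corollaries~\ref{cor:static}
and~\ref{cor:dynamic}). It also divides their path-length term by three and
their small-drift variance term by two.
\end{itemize}
No result is used without proof. The telescoping of squared distances is due to
\citet{zinkevich}, and the count of threshold crossings in the second-moment
bound is due to \citet{fbs}. Remark~\ref{rem:credit} describes related ideas.

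\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. The indicator vector of $S\subset[n]$ is $\chi_S$, the
all-ones vector is $\one$, and $S\sd T$ is the symmetric difference. Norms and
inner products are Euclidean, and $\mathbb S$ is the unit sphere of $\R^n$. The
level sets of $w\in\R^n$ are $S_\tau(w)=\{i:w(i)>\tau\}$. The map $\Pi$ clips
each coordinate to $[0,1]$. The number of rounds is $K=N+1$.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model, which is that of \citet{fbs}, and recalls the
Lov\'asz extension.

\subsection{Problem Formulation}

Round $k$ has two plays, the first evaluated by $f_k$ and the second by
$f_{k^+}$. All these functions map $2^{[n]}$ to $[-M,M]$, where $M>0$. They are
submodular, vanish at $\emptyset$, and are chosen before play begins. We say
that the \emph{drift is at most $V$} if $|f_k(S)-f_{k^+}(S)|\le V$ for all $S$
and $k$. As in the theorems of \citet{fbs}, the regret is charged on the first
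play $S_k$.

\begin{definition}[Regret and path length]
The regret against deterministic sets $T_0,\dots,T_N$ is
\[
  R_N=\sum_{k=0}^N\big(f_k(S_k)-f_k(T_k)\big).
\]
It is written $\Regret_N$ when every $T_k$ is the same minimiser $S^\ast$ of
$\sum_k f_k$, and $\DRegret_N$ when each $T_k$ is a minimiser $S_k^\ast$ of
$f_k$. The path length is
$\PN=\sum_{k=0}^{N-1}\norm{\chi_{S^\ast_{k+1}}-\chi_{S^\ast_k}}$.
\end{definition}

\subsection{Submodular Functions and the Lov\'asz Extension}

Submodularity of $f$ means that
$f(S\cup\{i\})-f(S)\ge f(T\cup\{i\})-f(T)$ whenever $S\subset T$ and
$i\notin T$.

\begin{definition}[Lov\'asz extension]
For an ordering $\pi=(j_1,\dots,j_n)$ of $[n]$, define $s_\pi\in\R^n$ by
$s_\pi(j_\ell)=f(\{j_1,\dots,j_\ell\})-f(\{j_1,\dots,j_{\ell-1}\})$. For
$w\in\R^n$, set $f^L(w)=\inner{s_\pi}{w}$, where $\pi$ lists the coordinates of
$w$ in decreasing order.
\end{definition}

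\begin{lemma}[\citealp{edmonds,lovasz}]\label{lem:lovasz}
Let $f:2^{[n]}\to[-M,M]$ be submodular with $f(\emptyset)=0$. Then $f^L$ is
convex and $2M\sqrt n$-Lipschitz on $\R^n$, $f^L(\chi_S)=f(S)$ for all $S$, and
\begin{align}
  f^L(w+c\one)&=f^L(w)+c\,f([n])
  &&\text{for } w\in\R^n,\ c\in\R, \label{eq:shift}\\
  f^L(w)&=\int_a^b f(S_z(w))\,\mathrm dz+a\,f([n])
  &&\text{for } w\in[a,b]^n. \label{eq:level}
\end{align}
\end{lemma}

From now on, $L$ is any common Lipschitz constant of $f_0^L,\dots,f_N^L$ on
$\R^n$. It is called $\bar L_0$ by \citet{fbs}.

\section{Main Results}\label{sec:main}

We state the results here and prove them in Appendix~\ref{app:proof}.

\subsection{ZO Oracle and Algorithm}

Let $\mu,h>0$. Given $x\in[0,1]^n$, draw $u$ uniformly from $\mathbb S$ and,
independently, $\tau$ uniformly from $[-\mu,1+\mu]$. The oracle of \citet{fbs}
in round $k$ is
\begin{equation}\label{eq:oracle}
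  \hat g_k(x)=\frac{n(1+2\mu)}{\mu}
  \Big(f_k\big(S_\tau(x+\mu u)\big)-f_{k^+}\big(S_\tau(x)\big)\Big)u .
\end{equation}
Their algorithm starts at any $x_0\in[0,1]^n$. In round $k$ it draws a fresh
pair $(u_k,\tau_k)$, plays $S_k=S_{\tau_k}(x_k+\mu u_k)$ and then
$S_{\tau_k}(x_k)$, and sets
\begin{equation}\label{eq:alg}
  x_{k+1}=\Pi\big(x_k-h\,\hat g_k(x_k)\big).
\end{equation}
The next lemma is all that we need to know about the oracle.

\begin{lemma}[Descent inequality and second moment]\label{lem:oracle}
For all $x\in[0,1]^n$ and $y\in\R^n$,
\begin{equation}\label{eq:descent}
  \E\inner{\hat g_k(x)}{x-y}\;\ge\; f_k^L(x)-f_k^L(y)-\mu L .
\end{equation}
Moreover, $\E\norm{\hat g_k(x)}^2\le G^2$, where
\begin{equation}\label{eq:G}
  G^2=\frac{n^2(1+2\mu)^2}{\mu^2}\times
  \begin{cases}
    4M^2 & \text{in general},\\[3pt]
    V^2+\dfrac{4M^2\mu\sqrt n}{1+2\mu} & \text{if the drift is at most } V.
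  \end{cases}
\end{equation}
\end{lemma}

\subsection{Regret Against Arbitrary Comparators}

\begin{theorem}\label{thm:main}
Let $T_0,\dots,T_N\subset[n]$ be deterministic, and let
$D\ge n+\sum_{k=0}^{N-1}|T_k\sd T_{k+1}|$. For all $N\ge0$ and $h,\mu>0$, and in
either case of \eqref{eq:G}, the iterates \eqref{eq:alg} satisfy
\begin{equation}\label{eq:gap}
  \frac1K\sum_{k=0}^N\Big(\E\big[f_k^L(x_k)\big]-f_k(T_k)\Big)
  \le\frac{D}{2hK}+\mu L+\frac{hG^2}{2}.
\end{equation}

\noindent(i) If $K\ge n^2$, $\mu=\sqrt n\,K^{-1/4}$ and
$h=\sqrt D/(6M\sqrt n\,K^{3/4})$, then
\begin{equation}\label{eq:rate1}
  \E[R_N]\le\Big(\sqrt n\,(2L+3M)+6M\sqrt{nD}\Big)K^{3/4}.
\end{equation}

\noindent(ii) If $K\ge n^3$, $\mu=nK^{-1/3}$,
$h=\sqrt D/(4\sqrt3\,Mn^{3/4}K^{2/3})$, and the drift is at most
$V\le\sqrt{4/3}\,Mn^{1/4}\sqrt\mu$, then
\begin{equation}\label{eq:rate2}
  \E[R_N]\le\Big(n(2L+3M)+3\sqrt3\,Mn^{3/4}\sqrt D\Big)K^{2/3}.
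\end{equation}
\end{theorem}

\subsection{Static Regret}

\begin{corollary}[Static regret]\label{cor:static}
Theorem~\ref{thm:main} holds with $D=n$ and $R_N=\Regret_N$. In \eqref{eq:gap},
$f_k(T_k)$ may be replaced by $f_k^L(x^\ast)$, where $x^\ast$ minimises
$\sum_kf_k^L$ over $[0,1]^n$.
\end{corollary}

\subsection{Dynamic Regret}

\begin{corollary}[Dynamic regret]\label{cor:dynamic}
Theorem~\ref{thm:main} holds with $T_k=S_k^\ast$, $R_N=\DRegret_N$ and any
$D\ge n+\sqrt n\,\PN$. In particular, it holds with $D=D_N=n+3\sqrt n\,\PN$.
For this choice and the least $L$, the bounds \eqref{eq:rate1} and
\eqref{eq:rate2} are respectively
\[
  O\Big(M\big(n+n^{3/4}\sqrt{\PN}\big)K^{3/4}\Big)
  \quad\text{and}\quad
  O\Big(\big(nL+Mn^{5/4}+Mn\sqrt{\PN}\big)K^{2/3}\Big).
\]
\end{corollary}

With $D=n$ and $D=D_N$, the hypotheses and parameters are exactly those of the
two theorems of \citet[Secs.~3.2 and~3.3]{fbs}. Without the drift assumption,
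\eqref{eq:gap} and \eqref{eq:rate1} coincide with their bounds. With it, their
bounds have $hG^2$ in place of $hG^2/2$ in \eqref{eq:gap}, and $4\sqrt3$ in
place of $3\sqrt3$ in \eqref{eq:rate2}. Both theorems therefore follow in full.

\section{Conclusions and Future Work}

The regret bounds for the two-point threshold method do not require its oracle
to be recognised as a gradient. Convexity along lines and the symmetry of the
sphere suffice, and the static and dynamic bounds come from the same sum.

Two limitations of the original result remain. The tuned step size needs a
bound on the motion of the comparator. Also, the Gaussian variant tested by
\citet{fbs} is not covered, because its rounding clips the perturbed point and
can destroy the convexity on which the reflection argument depends.

\appendix

\section{Proof of the main results}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
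Write $F=f_k^L$ and $\hat g=\hat g_k(x)$. By \eqref{eq:shift}, inequality
\eqref{eq:descent} for $y$ is the average of the same inequality for $y+c\one$
and for $y-c\one$. Taking $c$ large, we may therefore assume that
$x-y=\mu\rho\,e$ with $\norm e=1$ and $\rho>1$. Put
\[
  H(v)=F(x+\mu v)-F(y)-\mu L,\qquad t=\inner ue .
\]
We must show that $\E\inner{\hat g}{x-y}\ge H(0)$. By \eqref{eq:level} on
$[-\mu,1+\mu]$, we have $\E[\hat g\mid u]=\frac n\mu(H(u)+C)u$ for a constant
$C$ that does not depend on $u$. Since $\E u=0$,
\begin{equation}\label{eq:mean}
  \E\inner{\hat g}{x-y}=n\rho\,\E[tH(u)].
\end{equation}

Write $u=w+te$, so that $w\perp e$, and let $u'=w-te$ be the mirror image of
$u$. The function
\[
  \varphi(s)=F(y+\mu w+\mu se)-F(y)-\mu L
\]
is convex, and $\varphi(0)\le0$ because $\norm w\le1$. Hence $\varphi(s)/s$ is
nondecreasing for $s>0$. As $\varphi(\rho+t)=H(u)$, $\varphi(\rho-t)=H(u')$ and
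$|t|<\rho$, we get, for either sign of $t$,
\[
  t(\rho-t)H(u)+(-t)(\rho+t)H(u')\ge0 .
\]
The reflection $u\mapsto u'$ preserves the law of $u$ and exchanges these two
terms, so $\E[t(\rho-t)H(u)]\ge0$. Using next the symmetry $u\mapsto-u$,
convexity of $H$, and $\E t^2=1/n$, we obtain
\[
  \rho\,\E[tH(u)]\;\ge\;\E[t^2H(u)]
  =\E\Big[t^2\,\frac{H(u)+H(-u)}2\Big]\;\ge\;\frac{H(0)}n .
\]
Together with \eqref{eq:mean}, this proves \eqref{eq:descent}.

For the second moment, let $A=S_\tau(x+\mu u)$ and $B=S_\tau(x)$. The square
$(f_k(A)-f_{k^+}(B))^2$ never exceeds $4M^2$, which gives the first case of
\eqref{eq:G}. Under the drift assumption it is at most $V^2$ unless $A\ne B$.
That event requires $\tau$ to fall between $x(i)$ and $x(i)+\mu u(i)$ for some
$i$. Given $u$, its probability is thus at most
$\sum_i\mu|u(i)|/(1+2\mu)\le\mu\sqrt n/(1+2\mu)$, which gives the second case.
\end{proof}

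\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $T_{N+1}=T_N$ and $y_k=\chi_{T_k}$. Then
\begin{equation}\label{eq:step}
  \norm{x_{k+1}-y_{k+1}}^2\le\norm{x_k-h\hat g_k(x_k)-y_k}^2+|T_k\sd T_{k+1}|.
\end{equation}
Indeed, a coordinate in $T_k\sd T_{k+1}$ contributes at most $1$ to the left
side. In any other coordinate the comparator stays put, and clipping cannot
increase the distance to it. Expand the square and apply Lemma~\ref{lem:oracle}
conditionally on $x_k$. With $r_k=\E\norm{x_k-y_k}^2$, this gives
\[
  2h\Big(\E\big[f_k^L(x_k)\big]-f_k(T_k)-\mu L\Big)
  \le r_k-r_{k+1}+|T_k\sd T_{k+1}|+h^2G^2 .
\]
Summing over $k$ and using $r_0\le n$ proves \eqref{eq:gap}.

To pass to the sets played, use \eqref{eq:level} once more:
\[
  \E[f_k(S_k)]
  =\E\big[f_k^L(x_k+\mu u_k)\big]+\mu f_k([n])-2\mu\,\E[f_k(S_k)]
  \le\E\big[f_k^L(x_k)\big]+\mu(L+3M).
\]
By \eqref{eq:gap}, it follows that
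\begin{equation}\label{eq:total}
  \E[R_N]\le K\mu(2L+3M)+\frac D{2h}+\frac{KhG^2}2 .
\end{equation}
In both tunings $1+2\mu\le3$. In (i), $G^2\le36M^2nK^{1/2}$, so each of the last
two terms of \eqref{eq:total} is at most $3M\sqrt{nD}\,K^{3/4}$. In (ii),
\[
  G^2\le\frac{n^2}{\mu^2}\big(9V^2+12M^2\mu\sqrt n\big)\le24M^2n^{3/2}K^{1/3},
\]
so these terms are at most $2\sqrt3$ and $\sqrt3$ times
$Mn^{3/4}\sqrt D\,K^{2/3}$, respectively. This proves \eqref{eq:rate1} and
\eqref{eq:rate2}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:static} and~\ref{cor:dynamic}]
For $T_k=S^\ast$ all symmetric differences are empty, and \eqref{eq:level} gives
$\sum_kf_k^L(x^\ast)=\int_0^1\sum_kf_k(S_z(x^\ast))\,\mathrm dz
\ge\sum_kf_k(S^\ast)$. For $T_k=S_k^\ast$, use
$|T_k\sd T_{k+1}|=\norm{y_{k+1}-y_k}^2\le\sqrt n\,\norm{y_{k+1}-y_k}$. The stated
orders follow from $\sqrt{D_N}\le\sqrt n+n^{1/4}\sqrt{3\PN}$ and
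$L\le2M\sqrt n$.
\end{proof}

\section{Additional remarks}\label{app:rem}

\begin{remark}[Proof of the classical facts]
For completeness, here is the standard proof of Lemma~\ref{lem:lovasz}. Build a
set $S$ by adding its elements in the order $\pi$. Submodularity gives
$\inner{s_\pi}{\chi_S}\le f(S)$, with equality if $S$ is an initial segment of
$\pi$. Every $w\in[a,b]^n$ equals
$a\one+\int_a^b\chi_{S_z(w)}\,\mathrm dz$, so
\[
  \inner{s_\pi}{w}\le a\,f([n])+\int_a^bf(S_z(w))\,\mathrm dz,
\]
with equality if $\pi$ sorts $w$. This proves \eqref{eq:level}, hence
$f^L(\chi_S)=f(S)$, and shows that $f^L=\max_\pi\inner{s_\pi}{\cdot}$. The
remaining claims follow from this formula, since $|s_\pi(i)|\le2M$ and
$\inner{s_\pi}{\one}=f([n])$.
\end{remark}

\begin{remark}[Comparison with the original proof]
The reflection argument replaces the ball average of $f_k^L$, its
differentiability and convexity, the gradient identity of \citet{flaxman}, and
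the two-sided estimate of the smoothing bias. The unbiasedness statement of
\citet{fbs} is a tool of their proof and is neither used nor reproved here.
Three smaller steps also disappear. Distinguishing $A=B$ from $A\ne B$ avoids
splitting the observed difference into a perturbation part and a drift part,
which saves a factor of two. The coordinatewise bound \eqref{eq:step} avoids
squaring a triangle inequality, which saves a factor of three. Allowing
arbitrary comparators removes the separate static argument.
\end{remark}

\begin{remark}[Related ideas]\label{rem:credit}
Convexity on three collinear points also underlies the surrogate losses of
\citet{bubeck} and \citet{lg}, which serve different algorithms. Pairing the
endpoints of parallel chords is familiar from the proof of the divergence
theorem on a ball. There one integrates a derivative along each chord, whereas
we only compare two slopes. Regret against arbitrary comparator sequences goes
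back to \citet{zinkevich}, and measuring the motion of sets by symmetric
differences is established practice in online SFM \citep{matsuoka,lesage}.
\end{remark}

\end{document}
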